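# The Sample Complexity of Finding Flat Minima from Noisy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimizer of a loss is called flat if the trace of the Hessian is stationary along the set of minimizers. Ahn, Jadbabaie and Sra showed that $\mathcal O(\epsilon^{-6})$ exact gradients suffice to find an $\epsilon$-flat minimum of a smooth loss with a local Polyak–Łojasiewicz (PL) property. We determine the cost of this task when gradients are noisy, up to one logarithmic factor. With four bounded derivatives and gradient noise of variance $\sigma^2$, the dimension-free sample complexity is $\tilde\Theta(\sigma^2\epsilon^{-8})$. It is $\tilde\Theta(\sigma^2\epsilon^{-6})$ when the noise vanishes at the minimizers, as it does for interpolating models. More generally, the optimal exponent is $3+\frac{5-2q}{p-2}$ when the loss has $p+1\ge4$ bounded derivatives and the noise has $q\in\{0,1,2\}$. The upper bound comes from a Hessian-free method whose sample cost is proportional to the distance it travels. The lower bound holds for all randomized algorithms and uses a new multiscale hard instance.

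## 1 Introduction

Overparameterized losses have a continuum of minimizers, and these can differ greatly in how well they predict. The trace of the Hessian is a common criterion for choosing among them. It selects the ground truth in several low-rank recovery problems [10], and it is implicitly minimized by label-noise SGD [4, 9, 20] and by single-sample sharpness-aware minimization [22].

Ahn, Jadbabaie and Sra [1] formalized the search for a flat minimum as a question of oracle complexity. Their algorithms use exact gradients of the loss. In learning, gradients are estimated from samples, and the distinction matters here because the direction that reduces sharpness is a third derivative of the loss. We ask how many noisy gradients are needed.

**Key challenges and our approach.** An algorithm must follow an unknown curved set of minimizers while estimating a third derivative. Re-estimating this set and its tangent space at every step is too expensive to give the optimal rate at all orders of smoothness. We instead track one smooth map of the iterate and a Lagrange multiplier. The PL property keeps the path of this pair short, and polynomial interpolation lets us pay per unit of path length.

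The lower bound faces a different obstacle. Sharpness cannot be chosen independently of the loss. A large drop in sharpness must change the loss far from the minimizers, where it is easy to measure. We therefore replace the usual chain construction by a soft binary search tree whose layers have different length scales. Coarse layers record past progress and reveal nothing new. Only the finest layer points forward, and it can be seen only very close to the minimizers.

Our contributions are the following.

- **A fully first-order algorithm.** It finds an $\epsilon$-flat minimum with $\tilde{\mathcal O}(\epsilon^{-3-(5-2q)/(p-2)})$ samples in any dimension (Theorem 1).
- **A matching lower bound.** Every randomized algorithm needs $\Omega(\epsilon^{-3-(5-2q)/(p-2)})$ samples, even if it is told the set of minimizers (Theorem 2).

## 2 Related Works

*Table 1: Cost of finding an $\epsilon$-flat minimum of a loss with four bounded derivatives ($p=3$).*

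| Reference | Gradient noise | Upper bound | Lower bound |
|---|---|---|---|
| [1] | none | $\mathcal O(\epsilon^{-6})$ | – |
| This work | bounded variance | $\tilde{\mathcal O}(\epsilon^{-8})$ | $\Omega(\epsilon^{-8})$ |
| This work | vanishing at the minimizers | $\tilde{\mathcal O}(\epsilon^{-6})$ | $\Omega(\epsilon^{-6})$ |
| This work | one bounded derivative | $\tilde{\mathcal O}(\epsilon^{-6})$ | $\Omega(\epsilon^{-6})$ |
| This work | two bounded derivatives | $\tilde{\mathcal O}(\epsilon^{-4})$ | $\Omega(\epsilon^{-4})$ |

**Flat minima.** The closest work is [1], whose definition we use. Its general result gives an $(\epsilon,\sqrt\epsilon)$-flat point in $\mathcal O(\epsilon^{-3})$ steps, which is $\mathcal O(\epsilon^{-6})$ when the flatness tolerance is $\epsilon$. Its second algorithm, for interpolating training losses, also uses the exact full gradient. Zhang et al. [25] treat convex losses with exact function values, and Caporali et al. [5] seek flat minima through Polyak stepsizes. The analyses in [4, 9, 20, 22] describe particular training dynamics. We know of no earlier complexity bound for the problem of [1] under general gradient noise.

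**Stochastic and bilevel optimization.** Our lower bound uses the random rotations of Carmon et al. [6] and the Bernoulli oracle of Arjevani et al. [3]. Confining the signal to a thin neighborhood of the lower-level solution appears in [19]. For bilevel problems with a strongly convex lower level, high-order finite differences were introduced in [7], and matching lower bounds are now known [13, 21, 23]. In those problems the two objectives are separate functions, so the bounds do not cover flatness. Inner loops with inexact gradients on a PL lower level are analyzed in [12, 18], and a multiplier-based notion of stationarity for such problems is used in [24].

Our estimator combines Hutchinson's trace identity [16], recursive gradient estimation [2, 11], extrapolated query points [8, 14], and the robust selection rule described in [15].

## 3 Problem Formulation

**Flat minima.** Let $f:\mathbb R^d\to\mathbb R$ be a loss and $M$ a closed set of local minimizers on which $f=0$. The algorithm never uses this value. Define the sharpness
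$$S(x)=\tfrac1d\operatorname{tr}\nabla^2f(x)=\mathbb E_u\,\nabla^2f(x)[u,u],$$
where $u$ is uniform on the unit sphere. Let $\Phi(x)$ be the limit of the gradient flow of $f$ started at $x$. For $z\in M$, let $P_z$ be the orthogonal projector onto $\ker\nabla^2f(z)$.

A point $x$ is *$(\epsilon_0,\epsilon)$-flat* if $z=\Phi(x)$ lies in $M$ and
$$\|x-z\|\le\epsilon_0,\qquad \|P_z\nabla S(z)\|\le\epsilon. \tag{1}$$
This is Definition 3 of [1], since $P_z$ is the Jacobian of $\Phi$ at $z$ [20]. We say *$\epsilon$-flat* when $\epsilon_0=\epsilon$. Remark 2 covers other values of $\epsilon_0$.

**Sampling model.** In each round the algorithm names at most $b$ points. The oracle draws a fresh sample $\xi$ and returns a gradient estimate $g(x,\xi)$ at each of them. We count samples, and $b$ is a fixed constant.

**Existing approaches and limitations.** The method of [1] uses the expansion
$$\mathbb E_u\nabla f(x+hu)=\nabla f(x)+\tfrac{h^2}{2}\nabla S(x)+\mathcal O(h^3),$$
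and projects each perturbed gradient orthogonally to the exact gradient $\nabla f(x)$. That projection is unavailable under noise. Moreover, the useful signal has size only $h^2\epsilon$, while $h$ must be small to control the bias.

**Notation.** Norms of derivative tensors are operator norms. In the upper bound, $c$ and $C$ denote positive constants depending only on the parameters $p,L,\mu$ of Assumption 1. In the lower bound they depend only on $p$.

## 4 Proposed Approach

Finding a flat minimum is the bilevel problem of minimizing $S$ over the minimizers of $f$. Consider the Lagrangian $S(x)-\langle\lambda,\nabla f(x)\rangle$, which equals $S$ on $M$ for every $\lambda$. Its gradient in $x$ is
$$r(x,\lambda)=\nabla S(x)-\nabla^2f(x)\lambda .$$
Since $P_z\nabla^2f(z)=0$, any multiplier gives a certificate:
$$\|P_z\nabla S(z)\|\le\|r(z,\lambda)\|\qquad(z\in M). \tag{2}$$

**Algorithm development.** Algorithm 1 accesses the loss only by requesting estimates of
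$$W(x,\lambda)=\big(\nabla f(x),\ r(x,\lambda)\big).$$
It tests the curvature of $f$ along the current residual. Large curvature means that moving $\lambda$ will shrink the residual. Small curvature means that $x$ can move against the residual and stay close to $M$.

> **Algorithm 1: A first-order method for flat minima**
>
> **Input:** $x_0$ and parameters $\epsilon,\eta,\tau,\theta,B$. Set $x=x_0$, $\lambda=0$, and repeat:
>
> 1. Request $\hat r\approx r(x,\lambda)$. If $\|\hat r\|\le\epsilon/2$, **return** $x$.
> 2. Set $e=\hat r/\|\hat r\|$ and request $\hat r'\approx r(x,\lambda+\eta e)$.
> 3. *Dual step.* If $\langle\hat r-\hat r',e\rangle\ge\theta\eta$, set $\lambda\leftarrow\lambda+\eta e$. If now $\|\lambda\|>B$, *reset*: move $\lambda$ straight to $0$ in $\lceil\|\lambda\|/\eta\rceil$ equal steps, with a request after each.
> 4. *Primal step.* If the test in line 3 fails, set $x\leftarrow\mathrm{Restore}_\tau(x-\eta e)$.
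>
> $\mathrm{Restore}_\tau(x)$: request $\hat a\approx\nabla f(x)$, keeping $\lambda$ fixed. If $\|\hat a\|\le3\tau$, return $x$. Otherwise set $x\leftarrow x-\frac\tau L\frac{\hat a}{\|\hat a\|}$ and repeat.

**Estimating $W$ at one point.** Let $\ell_0,\dots,\ell_p$ be the Lagrange basis polynomials for the nodes $0,1,\dots,p$. Draw $u$ and $\xi$, and set
$$\widehat W(x,\lambda)=\Big(g(x,\xi),\ \ \frac1{h^2}\sum_{j=0}^p\ell_j''(0)\,g(x+jhu,\xi)-\frac1h\sum_{j=0}^p\ell_j'(0)\,g(x+jh\lambda,\xi)\Big). \tag{3}$$
If $b<2p+1$, use a separate sample for each point.

**Tracking $W$ along the path.** Split the requests into epochs of $J=\lceil h/(2\eta)\rceil$ requests. At the first request $w=(x,\lambda)$ of an epoch, a *tracker* averages $nJ$ independent copies of $\widehat W(w)$. When the request moves from $w$ to $w+tv$ within an epoch, with $\|v\|=1$ and $t\ge0$, the tracker adds
$$\sum_{j=0}^p\big(\ell_j(t/h)-\ell_j(0)\big)\,\widehat W_n(w+jhv) \tag{4}$$
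to its estimate. Here each $\widehat W_n$ is an average of $n$ fresh copies of (3).

We run $m$ trackers on separate samples. A request is answered by any tracker value that lies within $2\tau/3$ of more than half of the $m$ values. The run aborts if there is no such value, or if it needs more than $N$ requests.

**Remark 1 (differences with penalty methods).** The analyses in [12, 18] require the penalized objective to satisfy a PL-type condition. This can fail here, because $S$ may have saddle points on $M$. We need the PL property only for $f$.

## 5 Theoretical Analysis

We first state the assumptions, then the upper bound and the outline of its proof.

**Assumption 1.** Fix an integer $p\ge3$ and $0<\mu\le1\le L$. On $\mathcal N=\{x:\operatorname{dist}(x,M)<1\}$:

1. $f$ is $C^{p+1}$, and $\|\nabla^jf\|\le L$ for $2\le j\le p+1$.
2. $f>0$ outside $M$, and $\|\nabla f\|^2\ge2\mu f$.

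The initial point satisfies $x_0\in M$ and $S(x_0)-\inf_MS\le\Delta$.

For $p=3$ these are quantitative forms of the smoothness and local PL assumptions of [1]. The radius $1$ is a normalization. Since $0\le S\le L$ on $M$, we take $\Delta\le L$.

**Assumption 2 (noise of order $q$).** On $\mathcal N$, the noise $Z(x,\xi)=g(x,\xi)-\nabla f(x)$ has mean zero and satisfies one of the following.

- **(a)** $q\in\{0,1,2\}$ and $\mathbb E\|\nabla^jZ(x,\xi)\|^2\le\sigma^2$ for $0\le j\le q$. If $q\ge1$, then $Z(\cdot,\xi)$ is $C^q$ and $b\ge2p+1$.
- **(b)** $q=1$ and $\mathbb E\|Z(x,\xi)\|^2\le\sigma^2\operatorname{dist}(x,M)^2$.

Case (a) with $q=0$ is the standard bounded-variance model. With $q\ge1$ it describes a minibatch that is evaluated at several points. Case (b) holds when every sample gradient is $\sigma$-Lipschitz and vanishes on $M$.

We choose
$$\theta=\frac\mu{256},\qquad B=\frac{8L}\theta,\qquad \bar L=L(1+B),\qquad \eta=\frac\epsilon{12\bar L},\qquad \tau=\frac{\mu\theta\eta}{32}, \tag{5}$$
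and, for suitable constants $c_0\le1$, $C_1$ and $C_2$,
$$h=c_0\epsilon^{\frac1{p-2}},\quad V=1+\sigma^2h^{2q-4},\quad n=\Big\lceil\frac{C_1V}{J\tau^2}\Big\rceil,\quad N=\Big\lceil\frac{C_2\Delta}{\epsilon^2}\Big\rceil,\quad m=\Big\lceil\log_2\frac N\delta\Big\rceil. \tag{6}$$

**Main Result.**

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $0<\epsilon\le\min\{c,\Delta\}$ and $0<\delta\le1/2$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-flat point. It uses at most*
$$C\Delta\Big(\epsilon^{-3-\frac1{p-2}}+\sigma^2\epsilon^{-3-\frac{5-2q}{p-2}}\Big)\log\frac1{\epsilon\delta}$$
*samples, regardless of the dimension.*

### 5.1 Proof sketch of Theorem 1

**Bounding the path length.** The PL property limits how far the inner loop can move, even with inexact gradients. Part (a) below is classical; see [17].

**Lemma 1.** *Let $\operatorname{dist}(x,M)\le c$ and $\tau\le c$.*

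*(a) $\Phi(x)\in M$, and $\|x-\Phi(x)\|\le\sqrt{2f(x)/\mu}\le\|\nabla f(x)\|/\mu$.*

*(b) If all gradient estimates have error at most $\tau$, then $\mathrm{Restore}_\tau(x)$ travels a distance at most $4\sqrt{f(x)/\mu}$ and ends at a point with $\|\nabla f\|\le4\tau$.*

A primal step raises $f$ only to $\theta\eta^2$, so restoration cannot undo it. Each primal step therefore lowers $S\circ\Phi$ by $\Omega(\epsilon^2)$. Each dual step lowers $\|r\|$ by $\Omega(\epsilon)$, and each primal step raises it by $\mathcal O(\epsilon)$. Hence $(x,\lambda)$ travels a total distance $\mathcal O(\Delta/\epsilon)$.

**Estimation error.** The estimator (3) has bias $\mathcal O(h^{p-2})$ and variance $\mathcal O(V)$. With the increments (4), a budget of $\tilde{\mathcal O}(V/\epsilon^2)$ samples maintains accuracy $\tau$ along any path of length $h$. The total is $\tilde{\mathcal O}\big(\frac{\Delta}{\epsilon h}\cdot\frac V{\epsilon^2}\big)$. Appendices A–C give the details.

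**Remark 2 (other starting points and tolerances).** Run Restore repeatedly, halving its tolerance each time and estimating gradients by median of means [15]. By Lemma 1, a stage with tolerance $\tau'$ that starts with $\|\nabla f\|\le8\tau'$ takes $\mathcal O(1)$ steps and moves at most $24\tau'/\mu$.

From a point within a small constant distance of $M$, this reaches $\|\nabla f\|\le4\tau$ with $\tilde{\mathcal O}(1+\sigma^2\epsilon^{-2})$ samples. The proof of Theorem 1 applies from there with $\Delta=L$.

Applied to the output, the procedure moves it by less than $\eta/2$. By Lemma 2 it gives an $(\epsilon_0,\epsilon)$-flat point at an extra cost of $\tilde{\mathcal O}(1+\sigma^2\epsilon_0^{-2})$. Thus Table 1 also holds for the choice $\epsilon_0=\epsilon^2$ made in [1].

## 6 A Matching Lower Bound

**Theorem 2.** *For every $p\ge3$ there are $L_p,c_p>0$ with the following property. Fix $L\ge L_p$, $\mu\le1/16$, $\Delta\in(0,1]$, $\sigma>0$, and a case of Assumption 2 with any admissible $b$. For all sufficiently small $\epsilon$, there is a dimension $d=\operatorname{poly}(1/\epsilon)$ in which every randomized algorithm using at most*
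$$c_p\,\Delta\,\sigma^2\,\epsilon^{-3-\frac{5-2q}{p-2}}$$
*samples returns an $\epsilon$-flat point with probability at most $1/4$ on some instance satisfying Assumptions 1 and 2.*

The set $M$ is the same in all of the hard instances. The estimates are gradients of sample losses, and the theorem remains true if the oracle also reveals each sample loss in an arbitrarily small neighborhood of the query points.

To explain the construction, put $h=\epsilon^{1/(p-2)}$. The obvious attempt is
$$f(x,y)=\tfrac12\|y\|^2\big(1-\epsilon h\Psi(x/h)\big),$$
where $\Psi$ is a chain with $T\approx\Delta/(\epsilon h)$ links. At $\|y\|\approx1$, its derivative of order $p+1$ has size $h^{-2}$. Cutting off the perturbation at $\|y\|\approx h$ also violates smoothness, because $\Psi$ has height $T$.

We instead build $\Psi$ as a sum of layers. Layer $k$ has height about $2^k$ and varies on a scale $\rho_k$ slightly larger than $2^{k/2}$, so it can be cut off at $\|y\|\approx h\rho_k$. Only layer $0$ exposes new coordinates, and its gradient has size $\epsilon h^2$. The oracle can then withhold that layer except with probability about $\epsilon^2h^{4-2q}/\sigma^2$. Appendices D and E give the details.

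## 7 Conclusion

For any fixed positive noise level, finding an $\epsilon$-flat minimum takes $\tilde\Theta(\epsilon^{-3-(5-2q)/(p-2)})$ samples. With four derivatives and bounded variance this is $\epsilon^{-8}$, whereas $\tilde{\mathcal O}(\epsilon^{-2})$ samples suffice to come within $\epsilon$ of some minimizer. A logarithmic gap remains, and we have not optimized the dependence on $L$ and $\mu$ or the noise-free term of Theorem 1. The lower bound uses high dimension and worst-case noise, so it leaves room for faster rates in fixed dimension or under isotropic Gaussian noise.

## Appendix A: Proof of Lemma 1

On $\mathcal N$ we have $f\le\frac L2\operatorname{dist}(\cdot,M)^2$. For small $c$, the length bounds below therefore keep both paths within distance $1/2$ of $M$.

(a) Along the flow, the PL inequality gives
$$\frac{d}{dt}\sqrt f=-\frac{\|\nabla f\|^2}{2\sqrt f}\le-\sqrt{\mu/2}\,\|\dot x\|.$$
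So the path has length at most $\sqrt{2f(x)/\mu}$ and converges. Since $\frac d{dt}f\le-2\mu f$, its limit lies in $M$. The last inequality in (a) is the PL inequality.

(b) A step is taken only if $\|\hat a\|>3\tau$. In that case
$$\|\hat a\|-\tfrac32\tau\ge\tfrac38(\|\hat a\|+\tau)\ge\tfrac38\|\nabla f(x)\|.$$
Smoothness then gives, for the next iterate $x^+$,
$$f(x^+)\le f(x)-\frac\tau L\Big(\|\hat a\|-\frac32\tau\Big)\le f(x)-\frac{3\tau}{8L}\sqrt{2\mu f(x)} .$$
Each step has length $\tau/L$ and lowers $\sqrt f$ by at least $\frac{\sqrt\mu}4\cdot\frac\tau L$. This proves the length bound. At termination, $\|\nabla f\|\le\|\hat a\|+\tau\le4\tau$. ∎

## Appendix B: Proof of Theorem 1

Call an answer *accurate* if it is within $\tau$ of the requested value of $W$. Call a request $(x,\lambda)$ *admissible* if $\operatorname{dist}(x,M)\le2\eta$, $\|\lambda\|\le B+1$, and it lies within $2\eta$ of the previous request, if there is one.

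By Lemma 2, each request is admissible as long as the earlier answers are accurate. By Lemma 4, all answers are accurate with probability at least $1-\delta$. On this event, Lemma 2 shows that the algorithm returns an $\epsilon$-flat point within $N$ requests.

A tracker evaluates (3) at most $(p+2)nJ$ times per epoch, and each evaluation uses at most $2p+1$ samples. The total is therefore at most $Cmn(N+J)$. We have $J\le C/\epsilon\le CN$, and $J\ge h/(2\eta)$ gives $n\le CV/(h\epsilon)$. The number of samples is at most
$$Cm\,\frac{\Delta}{\epsilon^3h}\,\big(1+\sigma^2h^{2q-4}\big).$$
Substituting (6) proves the theorem. ∎

## Appendix C: Supplementary Lemmas for Theorem 1

**Lemma 2.** *While all answers are accurate, the requests of Algorithm 1 are admissible and number at most $C_2\Delta\epsilon^{-2}$. The output $x$ satisfies $\|x-\Phi(x)\|\le4\tau/\mu$. It also satisfies $\|P_z\nabla S(z)\|\le\epsilon$ for every $z\in M$ with $\|z-x\|\le\eta$. In particular, it is $\epsilon$-flat.*

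*Proof.* The formula $S=\mathbb E_u\nabla^2f[u,u]$ gives $\|\nabla^jS\|\le L$ for $j\le p-1$. Hence $\|\nabla_xr(x,\lambda)\|\le\bar L$ whenever $\|\lambda\|\le B$. From (5),
$$L^2\eta\le\theta\epsilon/96,\qquad 4\tau/\mu\le\eta/2048 .$$

At the start of each iteration we maintain $\|\lambda\|\le B$, $\|\nabla f(x)\|\le4\tau$, and $\|x-\Phi(x)\|\le4\tau/\mu$. Write $H=\nabla^2f(x)$. The quantity tested in line 3 is within $2\tau$ of $\eta\,e^\top He$. So $e^\top He\ge3\theta/4$ in a dual step and $e^\top He\le5\theta/4$ in a primal step.

*Dual steps.* We use the inequality $\|a+a'\|\le\|a\|+\langle a,a'\rangle/\|a\|+\|a'\|^2/(2\|a\|)$ with $a=\hat r$. Since $\|\hat r\|>\epsilon/2$,
$$\begin{aligned}\|r(x,\lambda+\eta e)\|&\le\|\hat r-\eta He\|+\tau\\&\le\|r(x,\lambda)\|+2\tau-\frac{3\theta\eta}4+\frac{L^2\eta^2}\epsilon\le\|r(x,\lambda)\|-\frac{\theta\eta}4 .\end{aligned}\tag{7}$$

*Primal steps.* The PL inequality gives $f(x)\le8\tau^2/\mu$. By Taylor's theorem,
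$$f(x-\eta e)\le\frac{8\tau^2}\mu+4\tau\eta+\frac58\theta\eta^2+\frac{L\eta^3}6\le\theta\eta^2 .$$
By Lemma 1, Restore travels at most $4\eta\sqrt{\theta/\mu}=\eta/4$. It therefore makes at most $C$ requests, and its output $x^+$ satisfies the invariant.

Put $z=\Phi(x)$ and $z^+=\Phi(x^+)$. Then
$$\|z^+-z+\eta e\|\le\eta/3,\qquad\|r(z,\lambda)-\hat r\|\le\bar L\eta/2 .$$
The Lagrangian equals $S$ at both $z$ and $z^+$, and it is $\bar L$-smooth between them. Hence
$$\begin{aligned}S(z^+)-S(z)&\le\langle r(z,\lambda),z^+-z\rangle+\tfrac{\bar L}2\|z^+-z\|^2\\&\le-\tfrac23\eta\|\hat r\|+2\bar L\eta^2\le-\frac{\eta\epsilon}6 .\end{aligned}$$
The number of primal steps is thus $N_{\rm pr}\le6\Delta/(\eta\epsilon)$.

*Counting dual steps.* Let $N_{\rm du}$ be their number. The quantity $\|r(x,\lambda)\|$ starts at most $L$. A primal step raises it by at most $2\bar L\eta$, and a reset raises it by at most $L$. There are at most $N_{\rm du}\eta/B$ resets. By (7), after every iteration,
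$$0\le L+2\bar L\eta N_{\rm pr}+\frac{L\eta}BN_{\rm du}-\frac{\theta\eta}4N_{\rm du}=L+2\bar L\eta N_{\rm pr}-\frac{\theta\eta}8N_{\rm du}.$$
Since $\epsilon\le\Delta$, we get $N_{\rm du}\le C\Delta\epsilon^{-2}$. The resets make at most $N_{\rm du}$ requests in total. This proves the bound on the number of requests. Admissibility follows from the invariant and the step lengths above.

*The output.* If $z\in M$ and $\|z-x\|\le\eta$, then $\|r(z,\lambda)\|\le\epsilon/2+\tau+\bar L\eta\le\epsilon$. Now apply (2). ∎

**Lemma 3.** *Suppose $\operatorname{dist}(x,M)\le2\eta+ph$ and $\|\lambda\|\le B+2$. Then at $(x,\lambda)$,*
$$\|\mathbb E\widehat W-W\|\le Ch^{p-2},\qquad\mathbb E\|\widehat W-\mathbb E\widehat W\|^2\le C'V .$$
*The constant $C$ does not depend on $c_0$, although $C'$ may.*

*Proof.* For small $\epsilon$, all segments used below lie in $\mathcal N$.

Let $\varphi(s)=\nabla f(x+su)$. Interpolation reproduces its Taylor polynomial of degree $p-1$, and the remainder is at most $Ch^p$ at each node. Therefore
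$$\Big\|h^{-2}\sum_j\ell_j''(0)\varphi(jh)-\varphi''(0)\Big\|\le Ch^{p-2}.$$
Also $\mathbb E_u\varphi''(0)=\nabla S(x)$. In the same way, the noiseless version of the last sum in (3), divided by $h$, is within $Ch^{p-1}$ of $\nabla^2f(x)\lambda$. This proves the bias bound. It also shows that the noiseless version of (3) has norm at most $C$.

It remains to bound the contribution of $Z$ by $C'\sigma h^{q-2}$ in root mean square.

In case (a), the weights $\ell_j''(0)$ annihilate affine functions and the weights $\ell_j'(0)$ annihilate constants. Taylor's formula with integral remainder and Minkowski's inequality bound the two weighted sums of noise by $C\sigma h^q$ and $C\sigma h^{\min\{q,1\}}$. Divide these by $h^2$ and $h$ respectively. The first component of (3) contributes at most $\sigma$.

In case (b), every query is within $2\eta+Ch\le C'h$ of $M$. Each noise term is then at most $C'\sigma h$, and the same bound follows. ∎

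**Lemma 4.** *Suppose each request is admissible whenever all earlier answers are accurate. For small enough $c_0$ and large enough $C_1$, the first $N$ requests all receive accurate answers with probability at least $1-\delta$.*

*Proof.* Freeze the trackers after the first failure or the end of the run, so that only admissible requests need to be considered. Fix an epoch. If $J\ge2$, each increment has length $t\le2\eta<h/(J-1)$. Its coefficients $\ell_j(t/h)-\ell_j(0)$ are then at most $Ct/h$ in absolute value, and its nodes satisfy the hypotheses of Lemma 3.

*Bias.* The derivative of $W$ of order $p-2$ is bounded by $C$ on the segments involved. Formula (4) is exact for the Taylor polynomial of degree $p-3$ of $s\mapsto W(w+sv)$. Together with Lemma 3, this shows that (4) estimates $W(w+tv)-W(w)$ with conditional bias at most
$$C(t/h)h^{p-2}+Ct^{p-2}\le C(t/h)h^{p-2}.$$
The lengths $t$ in an epoch sum to at most $h$. Including the first request, the accumulated bias is at most $Ch^{p-2}$. Choose $c_0$ so that this is at most $\tau/6$.

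*Variance.* The remaining error of tracker $i$ is a martingale $X^i_k$, indexed by the requests of the epoch, with $X_0^i=0$. Its first increment has conditional variance at most $v_1=C'V/(nJ)$. Each later increment has conditional variance at most $v_k=CC'V/(n(J-1)^2)$. Choose $C_1$ so that $\bar v=\sum_{k\le J}v_k$ satisfies $15\bar v\le(\tau/6)^2$.

*Combining the trackers.* The trackers are dependent, because they jointly determine the path. Define
$$Y^i_k=1+\frac{\|X^i_k\|^2+\sum_{k<l\le J}v_l}{\bar v}.$$
Each $Y^i$ is a supermartingale with $Y^i\ge1$ and $Y^i_0=2$. Given the joint past, the next increments of different trackers are independent. So $\prod_iY^i_k$ is also a supermartingale.

If at least half of the trackers have $\|X^i_k\|^2>15\bar v$, this product is at least $4^m$. By Markov's inequality, that has probability at most $2^{-m}$.

Otherwise, more than half of the trackers are within $\tau/3$ of the true value. Each of them passes the selection rule. Any value that passes is within $2\tau/3$ of one of them, and so is accurate. A union bound over $N$ requests finishes the proof. ∎

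## Appendix D: Proof of Theorem 2

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
$$\nu=p+2,\qquad\rho_k=2^{k(\frac12+\frac1{2\nu})}.$$
For a vector $\zeta$, let $\zeta_{\le l}$ denote $\zeta$ with all entries after the $l$-th set to zero. The following lemma is proved in Appendix E.

**Lemma 5 (layered chain).** *Let $K$ be large and $T=2^K$. There are an integer $K'$, positive numbers $A_0=1,A_1,\dots,A_{K'}$, and $C^{p+1}$ functions $D_0,\dots,D_{K'}:\mathbb R^T\to\mathbb R$ with the following properties. Write $\rho=\rho_{K'}$ and $\Psi=\sum_kD_k$.*

*(a) $T^{\frac12+\frac1\nu}\le\rho\le CT^{\frac12+\frac1\nu}$, and $\|\nabla^jD_k\|\le CA_k\rho_k^{-j}$ for $0\le j\le p+1$. Moreover,*
$$\sum_kA_k\le CT,\qquad\sum_k\frac{A_k}{\rho_k}\le C\sqrt T,\qquad\sum_k\frac{A_k}{\rho_k^2}\le C .$$

*(b) Suppose $|\zeta_i|<1/2$ for all $i>l$. Then $D_k(\zeta)=D_k(\zeta_{\le l+1})$ for all $k\ge0$, and $D_k(\zeta)=D_k(\zeta_{\le l})$ for all $k\ge1$.*

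*(c) If $\|\zeta\|\le\rho$ and $|\zeta_T|\le2$, then $v=\nabla\Psi(\zeta)$ satisfies $\|v-\rho^{-2}\langle v,\zeta\rangle\zeta\|\ge1/2$.*

**The instance.** Let $h=\epsilon^{1/(p-2)}$, so that $\epsilon\le h\le1$. Let $T$ be the largest power of two with $\epsilon hT\le c_1\Delta$, where $c_1\le1$ is chosen below. Set $R=h\rho$. Since $h^2T\ge c_1\Delta/2$, Lemma 5(a) gives $R\ge\sqrt{c_1\Delta/2}\,T^{1/\nu}$. Thus $R\ge4$ for small $\epsilon$.

Write points as $(x,y)\in\mathbb R^{d/2}\times\mathbb R^{d/2}$, and let $U$ have orthonormal columns $u_1,\dots,u_T\in\mathbb R^{d/2}$. Define
$$\omega(y)=\tfrac12\|y\|^2\big(1-\psi(\|y\|^2)\big),\qquad\chi(x)=1-\psi\Big(\frac{\|x\|^2}{2R^2}\Big),$$
$$\Pi_k(x,y)=8\epsilon h^3\rho_k^2\;\omega\Big(\frac y{h\rho_k}\Big)\,D_k\Big(\frac{U^\top x}h\Big),\qquad\Pi=\sum_k\Pi_k .$$
For $\xi\sim\mathrm{Bernoulli}(\alpha)$, the sample loss is
$$F_U(x,y;\xi)=\frac{(\|x\|^2-R^2)^2}{8R^2}+\frac{\|y\|^2}2-\chi(x)\Big(\frac\xi\alpha\Pi_0+\sum_{k\ge1}\Pi_k\Big).$$
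Set $f=\mathbb E_\xi F_U$ and $g=\nabla F_U$. Let $M=\{(x,0):\|x\|=R\}$, and take any fixed point of $M$ as the initial point. Note that $\chi=1$ on $\mathcal N$ and $\chi=0$ for $\|x\|\ge2R$.

**Smoothness.** The derivatives of $\omega$ are bounded independently of $d$. The Leibniz rule gives
$$\|\nabla^j\Pi_k\|\le C\epsilon h^{3-j}A_k\rho_k^{2-j}. \tag{8}$$
Summing with Lemma 5(a), we obtain
$$\|\nabla^2\Pi\|\le C\epsilon hT,\qquad\|\nabla^3\Pi\|\le C\epsilon\sqrt T\le C,\qquad\|\nabla^j\Pi\|\le C\epsilon h^{3-j}\le C\quad(4\le j\le p+1).$$
Choose $c_1$ so that $\|\nabla^2\Pi\|\le\Delta/4$. The first two terms of $F_U$ have bounded derivatives on $\mathcal N$. So Assumption 1.1 holds with some constant $L_p$.

**The PL property.** Both $\Pi$ and $\nabla\Pi$ vanish at $y=0$. Hence $|\Pi|\le\|y\|^2/8$ and $\|\nabla\Pi\|\le\|y\|/4$. In particular, $f=0$ on $M$ and $f>0$ elsewhere.

On $\mathcal N$, put $t=\|x\|-R$, so that the distance to $M$ is $s=(t^2+\|y\|^2)^{1/2}$. The quartic term is at most $t^2$, and its gradient has norm
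$$|t|\Big(1+\frac t{2R}\Big)\Big(1+\frac tR\Big)\ge0.65\,|t|.$$
Thus $f\le s^2$ and $\|\nabla f\|\ge0.4s$. The PL inequality follows with $\mu=1/16$.

**The noise.** On $\mathcal N$ we have $Z=(1-\xi/\alpha)\nabla\Pi_0$. By (8) and $\nabla\Pi_0(x,0)=0$,
$$\mathbb E\|\nabla^jZ\|^2\le\frac{C\epsilon^2h^{4-2j}}\alpha\quad(j=0,1,2),\qquad\mathbb E\|Z\|^2\le\frac{C\epsilon^2h^2\|y\|^2}\alpha .$$
So the chosen case of Assumption 2 holds with $\alpha=C\epsilon^2h^{4-2q}/\sigma^2$. This is less than $1$ for small $\epsilon$.

**Flat points.** At $z=(x,0)\in M$, put $\zeta=U^\top x/h$. The Hessian of $f$ is block diagonal, with blocks $xx^\top/R^2$ and $(1-8\epsilon h\Psi(\zeta))I$. Here $8\epsilon h|\Psi|\le\Delta/4$. The kernel of the Hessian is therefore the tangent space of $M$, and
$$S(z)=\frac1d+\frac12-4\epsilon h\Psi(\zeta).$$
This varies by less than $\Delta$ on $M$, which completes the verification of Assumption 1.

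Let $v=\nabla\Psi(\zeta)$. If $|\zeta_T|\le2$, multiplying by $U^\top$ and using Lemma 5(c) gives
$$\|P_z\nabla S(z)\|=4\epsilon\Big\|\Big(I-\frac{xx^\top}{R^2}\Big)Uv\Big\|\ge4\epsilon\,\big\|v-\rho^{-2}\langle v,\zeta\rangle\zeta\big\|\ge2\epsilon .$$
Since $\epsilon\le h$, every $\epsilon$-flat point $(\hat x,\hat y)$ must satisfy
$$\|\hat x\|\le2R\qquad\text{and}\qquad|\langle u_T,\hat x\rangle|>h. \tag{9}$$

**Information.** Consider an algorithm that uses $N_0=\lfloor T/(8\alpha)\rfloor$ samples. Treat its output as a query in round $N_0+1$. Draw $U$ uniformly, with
$$d/2=T+\big\lceil32\rho^2\log\big(16b(N_0+1)T\big)\big\rceil .$$

Let $U_l$ be $U$ with all columns after the $l$-th replaced by zero. Call a query *$l$-blind* if $\|x\|>2R$, or if $|\langle u_i,x\rangle|<h/2$ for all $i>l$. By Lemma 5(b), the functions $F_U(\cdot\,;\xi)$ and $F_{U_{l+\xi}}(\cdot\,;\xi)$ agree near every $l$-blind query.

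Put $l_t=\xi_1+\dots+\xi_t$. Consider an auxiliary run in which round $t$ is answered using $F_{U_{l_t}}(\cdot\,;\xi_t)$. Condition on all the $\xi_t$ and on the internal randomness of the algorithm.

The queries of round $t$ in this run depend only on $U_{l_{t-1}}$. Given that matrix, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d/2-T$. For $\|x\|\le2R$, the spherical cap bound gives
$$\Pr\big(|\langle u_i,x\rangle|\ge h/2\big)\le2\exp\Big(-\frac{d/2-T}{32\rho^2}\Big).$$
By a union bound, with probability at least $7/8$ every query of every round $t\le N_0+1$ is $l_{t-1}$-blind. On this event the auxiliary and real runs coincide, by induction on $t$.

Markov's inequality gives $l_{N_0}<T$ with probability at least $7/8$. When both events occur, the output violates (9). Hence the success probability is at most $1/4$ on average over $U$, and so for some fixed $U$. Finally,
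$$\frac T{8\alpha}\ge c\,\Delta\sigma^2\epsilon^{-3}h^{2q-5}=c\,\Delta\sigma^2\epsilon^{-3-\frac{5-2q}{p-2}}. \qquad∎$$

## Appendix E: Supplementary Lemmas for Theorem 2

Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,\frac12]$, equals $2$ on $[3,\infty)$, and has $\phi'\ge1$ on $[1,2]$. Put
$$s_k=2^{k(\frac12-\frac1\nu)},\qquad\beta(\zeta)=\Big(\sum_i\big(-\zeta_i-\tfrac12\big)_+^\nu\Big)^{1/\nu}.$$
We will use $\rho_{k+1}\le2\rho_k$ and $s_k\rho_k=2^{k(1-\frac1{2\nu})}$.

Where $\beta>0$, the vector $-\nabla\beta$ is nonnegative, is supported on the negative entries of $\zeta$, and has unit $\ell_{\nu/(\nu-1)}$ norm. Hölder's inequality gives
$$s_k\|\nabla\beta(\zeta)\|\ge1\qquad\text{for }\zeta\in\mathbb R^{2^k}\text{ with }\beta(\zeta)>0. \tag{10}$$

Define $G_k:\mathbb R^{2^k}\to\mathbb R$ recursively. Start with $G_0(t)=E_0(t)=5\phi((t+8)/5)$ and $a_0=10$. For $k\ge1$, split $\zeta=(\zeta',\zeta'')$ into halves whose last entries are $t'$ and $t''$. With $\gamma=\psi(t'/\rho_k)$, set
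$$G_k(\zeta)=(1-\gamma)\,G_{k-1}(\zeta')+\gamma\,G_{k-1}(\zeta'')+E_k(\zeta), \tag{11}$$
$$E_k(\zeta)=a_{k-1}\gamma+s_k\rho_k\Big[\phi\Big(\frac{t'}{\rho_k}\Big)+\phi\Big(\frac{t''}{\rho_k}\Big)+2-\phi\Big(\frac{\beta(\zeta)}{\rho_k}\Big)\Big],$$
and $a_k=2a_{k-1}+6s_k\rho_k$.

By induction, $0\le G_k\le a_k$. Since $\sum_k2^{-k}s_k\rho_k$ converges, $a_k\le C2^k$. The gate $\gamma$ passes control to the right half once the left half is finished. The three $\phi$ terms keep the gradient large while a gate opens or an entry becomes negative.

**Lemma 6.** *The gradient of $G_k$ is entrywise nonnegative. Suppose $\beta(\zeta)\le2\rho_k$ and the last entry of $\zeta$ is at most $2\rho_k$. Then $v=\nabla G_k(\zeta)$ satisfies at least one of the following.*

*(i) $\sum_{i:\,\zeta_i<0}v_i^2\ge1$.*

*(ii) For some $i$ and some $0\le l\le k$, we have $\zeta_i\le2\rho_l$ and $v_i\ge s_l$.*

*Proof.* The function $G_0$ is nondecreasing. For $k=0$ the hypotheses give $\zeta\in[-\frac52,2]$, where $G_0'\ge1$. So (ii) holds.

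For $k\ge1$, the gradient of (11) is the sum of the vector $\big((1-\gamma)\nabla G_{k-1}(\zeta'),\ \gamma\nabla G_{k-1}(\zeta'')\big)$, the vector
$$\big(a_{k-1}+G_{k-1}(\zeta'')-G_{k-1}(\zeta')\big)\nabla\gamma,$$
and the gradients of the three $\phi$ terms with their signs. All of these are entrywise nonnegative. It therefore suffices to find one summand that satisfies (i) or (ii).

If $\beta(\zeta)\ge\rho_k$, then (10) gives (i). If $t'$ or $t''$ lies in $[\rho_k,2\rho_k]$, then (ii) holds with $l=k$.

In the remaining case, $\beta(\zeta')$, $\beta(\zeta'')$ and $t''$ are all less than $\rho_k\le2\rho_{k-1}$. If $t'<\rho_k$, then $\gamma=0$ and the induction hypothesis applies to $\zeta'$. If $t'>2\rho_k$, then $\gamma=1$ and it applies to $\zeta''$. ∎

Unrolling (11) gives $G_k=\sum_{l=0}^kH_{l,k}$, where $H_{l,l}=E_l$ and
$$H_{l,k}(\zeta)=(1-\gamma)H_{l,k-1}(\zeta')+\gamma H_{l,k-1}(\zeta'')\qquad(k>l).$$
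For $a>0$, define $|H|_a=\max_{0\le j\le p+1}a^j\sup\|\nabla^jH\|$.

**Lemma 7.** *In every dimension and for every $a>0$, the function $\phi(\beta/a)$ is $C^{p+1}$ and $|\phi(\beta/a)|_a\le C$. Moreover, $|H_{l,k}|_{\rho_l}\le C2^l$ for all $k\ge l$.*

*Proof.* Put $w_i=(-\zeta_i-\frac12)/a$ and $Q(w)=\sum_i(w_i)_+^\nu$, which is $C^{p+1}$. Then $\phi(\beta/a)=\phi(Q^{1/\nu})$. This is a smooth function of $Q$ that is locally constant outside $[2^{-\nu},3^\nu]$.

On the set $Q\le3^\nu$,
$$\|\nabla Q\|^2=\nu^2\sum_i(w_i)_+^{2\nu-2}\le C .$$
The derivatives of $Q$ of orders $2,\dots,p+1$ are diagonal tensors with bounded entries there, so their operator norms are bounded as well. The chain rule proves the first claim. It follows that $|E_l|_{\rho_l}\le C2^l$.

Now apply the Leibniz rule to the recursion for $H_{l,k}$. The terms with no derivative on $\gamma$ form a convex combination. In the norm $|\cdot|_{\rho_l}$, every other term carries at least one factor $\rho_l/\rho_k\le1$. Hence
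$$|H_{l,k}|_{\rho_l}\le(1+C\rho_l/\rho_k)\,|H_{l,k-1}|_{\rho_l}.$$
The product of these factors over $k>l$ is bounded, because $\rho_k$ grows geometrically. ∎

**Proof of Lemma 5.** For the moment let $K'$ be any integer in $(K,2K]$. Define
$$(H_k,A_k)=\begin{cases}\big(H_{k,K},\ 2^k\big),&0\le k\le K,\\[2pt]\big(-s_K\rho_k\,\phi(\beta/\rho_k),\ s_K\rho_k\big),&K<k\le K'.\end{cases}$$
Set $G=\sum_kH_k$ and $D_k(\zeta)=H_k(\zeta)-H_k(-\zeta)$. Then $\Psi(\zeta)=G(\zeta)-G(-\zeta)$.

*Part (a).* Lemma 7 gives the derivative bounds. Since $T/\rho_K=s_K2^{K/(2\nu)}$,
$$\sum_k\frac{A_k}{\rho_k}\le\frac{CT}{\rho_K}+Ks_K\le\frac{CT}{\rho_K}\le C\sqrt T .$$
In particular, $\|\nabla\Psi\|\le C_0T/\rho_K$ for a constant $C_0\ge1$ that does not depend on $K'$.

Now take $K'$ to be the least integer with
$$\rho_{K'}\ge4C_0T/s_K=4C_0T^{\frac12+\frac1\nu}.$$
For large $K$ it lies in $(K,2K]$, and it gives the stated bounds on $\rho$. Summing geometric series gives $\sum_kA_k\le2T+Cs_K\rho\le CT$. Finally, $A_k\le2^k$ for all $k$, so $\sum_kA_k/\rho_k^2\le\sum_k2^{-k/\nu}\le C$.

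*Part (b).* For $k\ge1$, the function $H_k$ depends on $\zeta_i$ only through expressions of the forms $\psi(\zeta_i/\rho_j)$, $\phi(\zeta_i/\rho_j)$ and $(-\zeta_i-\frac12)_+$. All of them vanish when $|\zeta_i|<\frac12$.

The remaining layer is $H_0=\sum_iw_i(\zeta)G_0(\zeta_i)$, where each weight $w_i$ is a product of gates and their complements. For $i\ge2$, consider the smallest dyadic block that contains both $i-1$ and $i$. Index $i-1$ ends its left half and $i$ lies in its right half. So $w_i$ contains a factor $\psi(\zeta_{i-1}/\rho_j)$ for some $j$.

Consequently $w_i=0$ for $i>l+1$, and the other weights do not change when entries after the $l$-th are set to zero. The same argument applies at $-\zeta$, which proves (b).

*Part (c).* We have $v=\nabla G(\zeta)+\nabla G(-\zeta)$, and both summands are entrywise nonnegative. Let $\Lambda=\langle v,\zeta\rangle/\rho^2$. Replacing $\zeta$ by $-\zeta$ leaves $v$ and $\Lambda\zeta$ unchanged and flips the sign of $\Lambda$. So we may assume $\Lambda\ge0$. By the choice of $K'$,
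$$\Lambda\le\frac{\|v\|}\rho\le\frac{s_K}{4\rho_K}\le\frac{s_l}{4\rho_l}\qquad(0\le l\le K).$$

If $\beta(\zeta)\le2\rho_K$, then Lemma 6 applies to $G_K$. Since $v\ge\nabla G_K(\zeta)$ entrywise, $v$ satisfies (i) or (ii). Otherwise $2\rho_K<\beta(\zeta)\le\|\zeta\|\le\rho_{K'}$. Then $\beta(\zeta)\in[\rho_k,2\rho_k]$ for some $k\in(K,K']$, and the layer $H_k$ gives (i) by (10).

Under (i), we have $v_i-\Lambda\zeta_i\ge v_i\ge0$ on the negative entries of $\zeta$, so $\|v-\Lambda\zeta\|\ge1$. Under (ii),
$$v_i-\Lambda\zeta_i\ge s_l-\frac{s_l}{4\rho_l}\cdot2\rho_l\ge\frac12 .$$
In both cases $\|v-\Lambda\zeta\|\ge1/2$. ∎
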